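# Finite Lifespan of the Accelerated Flow for Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long the accelerated flow of Taghvaei and Mehta exists when its objective is the relative entropy. The initial condition is taken to differ from equilibrium only on a bounded set. For Gaussian targets, and more generally for products of smooth log-concave densities, every nontrivial initial condition of this kind loses regularity in finite time. The lifespan is bounded in terms of the initial energy and the size of the set. For a class of targets that need be neither products nor log-concave, every sufficiently small multiple of a nonzero perturbation breaks down, even under arbitrarily large constant friction. When the potential is asymptotic to $\lambda|x|^2/2$, the lifespan at amplitude $\epsilon$ is $(2+o(1))\sqrt{\lambda^{-1}\log(1/\epsilon)}$. The results are illustrated with Gaussian and non-Gaussian examples.

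## 1 Introduction

Momentum methods on the space of probability distributions are used to design deterministic sampling algorithms. Taghvaei and Mehta [13] constructed such a method by extending the variational formulation of [15]. For a log-concave target, and under a technical assumption, they proved that the relative entropy decays at Nesterov's rate. Wang and Li [14] removed that assumption. Related estimates appear in [2] for constant friction and in [3] for a phase-space formulation.

These estimates concern a sufficiently regular solution defined for all time. The supporting example in [13] is Gaussian, and there the flow is finite-dimensional. In this paper, we ask what happens if the flow is started at the target with a small bump added.

The flow is a damped isothermal Euler system with a confining potential. Its well-posedness is described as open in [2], and the possibility of singularities is noted in [3]. Existing theory nevertheless suggests that a small bump is harmless. Near a constant density, small solutions are global under constant friction [11], and also under the friction $3/t$ in the settings of [5, 8]. Global existence is also known in bounded domains [17] and for small decaying potentials [4].

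We show that confinement reverses this conclusion. For product log-concave targets, the equilibrium is the only localized initial condition with a global regular solution. For a second class of targets, we determine the lifespan of small perturbations, with the exact constant when the tails are isotropic. Table 1 summarizes the two results.

The physical mechanism is familiar: sound waves steepen as they enter a thin atmosphere (see [9] and its references). Our proofs build on the weighted moment method of Sideris [10] and on the exponential test functions of [6, 16]. Those arguments impose a sign condition on the initial data. The main work here is to construct convex test functions that make a sign condition unnecessary.

Sec. 2 recalls the flow, and Sec. 3 states the main results. Examples are given in Sec. 4 and conclusions in Sec. 5. Complete proofs appear in the Appendix.

**Notation:** The target is $\rho_\infty\propto e^{-f}$ on $\mathbb R^d$, where $f$ is smooth and $\nabla f$ has polynomial growth. The weighted Laplacian is $L=\Delta-\nabla f\cdot\nabla$. The relative entropy is ${\sf D}(\rho|\rho_\infty)$, the Wasserstein distance is ${\sf W}_2$, and $B_r=\{|x|<r\}$. The positive constants $c,C$ may change from line to line.

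| | Theorem 1 | Theorem 2 |
|---|---|---|
| Target | product, log-concave | strongly log-concave tails |
| Friction | $3/t$, or constant up to the heavy-ball value | $3/t$, or any constant |
| Perturbation | any size | $\epsilon$ times any fixed profile |
| Lifespan | finite, with a uniform bound | of order $\sqrt{\log(1/\epsilon)}$ |

*Table 1: Summary of the results.*

## 2 Review of the accelerated flow of [13]

Let $\rho_t=\text{Law}(X_t)$ and $\sigma_t=\log(\rho_t/\rho_\infty)$. For the relative entropy, Hamilton's equations of [13] are
$$\dot X_t=e^{\alpha_t-\gamma_t}Y_t,\qquad \dot Y_t=-e^{\alpha_t+\beta_t+\gamma_t}\nabla\sigma_t(X_t),$$
where $e^{\alpha_t}=p/t$, $e^{\beta_t}=C_0t^p$ and $e^{\gamma_t}=t^p$. Take $2\sqrt{C_0}\,t^{p/2}$ as the new time. For every $p$ and $C_0$, the equations become
$$\dot X_t=V_t,\qquad \dot V_t=-a(t)V_t-\nabla\sigma_t(X_t),\qquad t\ge t_0>0,\tag{1}$$
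with $a(t)=3/t$. The initial condition is $X_{t_0}\sim\rho_0$ and $V_{t_0}=u_0(X_{t_0})$.

We also consider constant friction $a\ge0$. When $\nabla^2f\ge mI$, the heavy-ball choice in [3, 14] is $a=2\sqrt m$.

## 3 Lifespan of the accelerated flow

### 3.1 Motivation and background

If $V_t=u(t,X_t)$, then (1) takes the form
$$\begin{aligned}\partial_t\sigma+u\cdot\nabla\sigma+\nabla\cdot u-\nabla f\cdot u&=0,\\ \partial_tu+u\cdot\nabla u+\nabla\sigma+au&=0.\end{aligned}\tag{2}$$
Small disturbances travel at unit speed, and their energy is about $\frac12\int(\sigma^2+|u|^2)\rho_\infty$. Heuristically, a wave that carries its energy to the point $x$ is therefore amplified by $e^{f(x)/2}$. For Gaussian tails this outweighs any constant friction.

This reasoning is not a proof of breakdown. Waves of a fixed frequency are reflected by the potential, and a wave that has become large may spread out instead of steepening. The theorems below show that neither effect preserves regularity.

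### 3.2 Probabilistic form of the problem

A solution of (1) on $[t_0,T]$ is *regular* if $\sigma$, $\nabla\sigma$ and $\nabla^2\sigma$ are continuous in $(t,x)$ and $\nabla^2\sigma$ is bounded. This is the usual Lipschitz setting for an ODE. The velocity is not assumed to remain a function of the position. The *lifespan* $T_*$ is the supremum of the times $T$ for which a regular solution exists.

An initial condition is *localized in $B_R$* if $\rho_0$ is a probability density and both $\log(\rho_0/\rho_\infty)$ and $u_0$ belong to $C_c^\infty(B_R)$. Its energy is
$$E_0=\tfrac12\int|u_0|^2\rho_0+{\sf D}(\rho_0|\rho_\infty).$$
The choice $u_0=0$, which is admissible in [13] and is the one made in [14], is included.

Two classes of targets are considered.

**(A)** In some orthonormal coordinates, $f(x)=\sum_if_i(x_i)$ with $f_i''\ge m\ge0$. Fix $\nu\in[1,2]$ such that $f\ge c|x|^\nu-C$, taking $\nu=2$ if $m>0$. The value $\nu=1$ is always possible, since $e^{-f}$ is integrable.

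**(B)** The derivatives of $f$ of each order at least two are bounded, and so is $\nabla^2|\nabla f|^2$. Outside a ball, $\nabla f=\nabla\bar f$ for a smooth $\bar f$ with $\nabla^2\bar f\ge mI$ and $m>0$. Denote by $\lambda_-$ and $\lambda_+$ the lower and upper limits of $2f(x)/|x|^2$ as $|x|\to\infty$.

### 3.3 Main results

**Theorem 1.** *Assume (A), and let $a(t)=3/t$ or let $a\in[0,2\sqrt m]$ be constant. Then every initial condition localized in $B_R$, other than $(\rho_\infty,0)$, has a finite lifespan. With $\ell=\log(3+1/E_0)$,*
$$T_*\le\begin{cases}C\,(R+\ell^{1/\nu}),&\nu<2,\\ C\,(R+\sqrt{\ell\log\ell}),&\nu=2,\end{cases}$$
*where $C$ depends only on $f$, $a$ and $t_0$.*

For the second result, fix $\eta,\phi\in C_c^\infty(B_R)$, not both zero, with $\int\eta\rho_\infty=0$. For small $\epsilon>0$, let $T_\epsilon$ be the lifespan of
$$\rho_0=(1+\epsilon\eta)\rho_\infty,\qquad u_0=\epsilon\nabla\phi.$$

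**Theorem 2.** *Let $a(t)=3/t$, or let $a\ge0$ be any constant.*

*(i) Suppose the derivatives of $f$ of each order at least two are bounded. There is a constant $C$, independent of $\epsilon$, such that $T_\epsilon\ge T$ whenever $T\ge t_0+1$ and*
$$\sup_{B_{R+T}}f+CT\le2\log(1/\epsilon).$$

*(ii) Under (B),*
$$\frac2{\sqrt{\lambda_+}}\le\liminf_{\epsilon\to0}\frac{T_\epsilon}{\sqrt{\log(1/\epsilon)}}\le\limsup_{\epsilon\to0}\frac{T_\epsilon}{\sqrt{\log(1/\epsilon)}}\le\frac2{\sqrt{\lambda_-}}.$$

*Proof sketch.* A regular solution equals the equilibrium outside the sound cone (Appendix A). If it survives until time $T$, a log-convexity argument bounds the integral of $\rho_t/\rho_\infty$ inside the cone (Appendix B). Testing against a convex solution of the linearized equation then bounds the kinetic energy. For Theorem 1, the resulting decay is faster than friction can produce (Appendix C). For Theorem 2, the bound forces the Laplace transform of the linearized solution to vanish on an annulus, and hence $\eta=\phi=0$ (Appendix D).

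**Remark 1.** The upper bounds hold for all $C^1$ solutions of (2), with no condition at infinity. The convergence estimates of [2, 13, 14] are not contradicted. For these initial conditions, however, an argument that requires a regular solution applies only on a bounded time interval.

## 4 Examples

### 4.1 Gaussian example

The target $\mathcal N(\bar x,Q)$ satisfies both (A) and (B). Thus every nontrivial localized initial condition breaks down, in every dimension. If $Q=qI$, then $T_\epsilon\sim2\sqrt{q\log(1/\epsilon)}$.

Localization cannot simply be dropped. If $\rho_0$ is Gaussian and $u_0$ is affine, the solution stays Gaussian [13, Prop. 1]. It is global, because the energy keeps the covariance bounded and nondegenerate. A large shift of the mean is therefore harmless, while an arbitrarily small bump is not.

### 4.2 Non-Gaussian examples

The mixture $\frac12\mathcal N(-2,q)+\frac12\mathcal N(2,q)$ with $q=0.8$ is simulated in [13]. Its potential is $x^2/(2q)-\log\cosh(2x/q)$, which is not convex but satisfies (B). Again $T_\epsilon\sim2\sqrt{q\log(1/\epsilon)}$.

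In Bayesian logistic regression, $f=\frac\lambda2|x|^2+\sum_jg(b_j\cdot x)$ with $g(s)=\log(1+e^s)$. This is generally not a product target. Condition (B) holds because $b_j\cdot\nabla f=\lambda b_j\cdot x+O(1)$ and $g'''$ decays exponentially. Hence $T_\epsilon\sim2\sqrt{\lambda^{-1}\log(1/\epsilon)}$.

Finally, suppose a target in (A) has $f\asymp|x|^\nu$ at infinity with $\nu<2$, and has bounded derivatives of orders at least two. Since $E_0\asymp\epsilon^2$, Theorems 1 and 2(i) give $T_\epsilon\asymp(\log(1/\epsilon))^{1/\nu}$ for $a=3/t$.

## 5 Conclusion and directions for future work

For the targets considered here, the accelerated flow is not globally regular, even arbitrarily close to the target. Three questions remain open: (i) whether Theorem 1 holds for all log-concave targets; (ii) whether the first singularity is always a shock; and (iii) what the particle algorithm of [13] approximates after $T_*$ as its bandwidth tends to zero.

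## Appendix A. PDE formulation

**Lemma 1.** *Let the initial condition be localized in $B_R$. Every $C^1$ solution of (2) vanishes for $|x|\ge R+t-t_0$. Every regular solution of (1) satisfies $V_t=u(t,X_t)$, where $(\sigma,u)$ is a $C^1$ solution of (2).*

*Proof.* Set $n=\frac12(\sigma^2+|u|^2)$. On a compact set, the gradients of $\sigma$, $u$ and $f$ are bounded. Hence (2) gives $\partial_tn+\nabla\cdot(\sigma u)\le Cn$. Since $|\sigma u|\le n$, integration over backward cones of unit speed proves the first claim.

Let $(X_t(\xi),V_t(\xi))$ be the trajectory of (1) that starts at $(\xi,u_0(\xi))$. By Gronwall's inequality, $\nabla_\xi X_t$ and $\nabla_\xi V_t$ are bounded. Thus $J(t)=\inf_\xi\det\nabla_\xi X_t$ is continuous, and $J(t_0)=1$.

While $J>0$, Hadamard's inverse function theorem shows that $X_t$ is a diffeomorphism. Then $u=V_t\circ X_t^{-1}$ is $C^1$, the continuity equation makes $\sigma$ a $C^1$ function, and (2) holds. By the first claim, $X_t$ is the identity outside a fixed ball. Inside that ball, $\det\nabla_\xi X_t=\rho_0(\xi)/\rho_t(X_t(\xi))$ has a positive lower bound independent of $t$. Therefore $J$ never vanishes. ∎

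Define $\mathcal D=\partial_t^2+a\partial_t$ and
$$(w,\mu)=(t^3,0)\ \text{ if }a=3/t,\qquad (w,\mu)=(e^{at},a^2/4)\ \text{ if }a\text{ is constant}.$$
Then $\mathcal D=w^{-1}\partial_tw\partial_t$. Write $K=\int|u|^2\rho$ and $E=\frac12K+{\sf D}(\rho|\rho_\infty)$. The conservative form of (2) is
$$\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad(\partial_t+a)(\rho u)+\nabla\cdot(\rho u\otimes u)+\nabla\rho+\rho\nabla f=0.$$
Both $\rho-\rho_\infty$ and $u$ have compact support in $x$. Integration by parts gives
$$E'=-aK\ge-2aE\tag{3}$$
and, for $h\in C^2(\mathbb R^d)$,
$$\mathcal D\int h(\rho-\rho_\infty)=\int Lh\,(\rho-\rho_\infty)+\int\nabla^2h(u,u)\rho.\tag{4}$$
Likewise, if $\Phi(t,x)$ is $C^2$ and vanishes near the final time, then
$$\begin{aligned}\iint w\,\nabla^2\Phi(u,u)\rho={}&\iint w\,(\mathcal D\Phi-L\Phi)(\rho-\rho_\infty)\\&-w(t_0)\int\big[\nabla\Phi\cdot u_0\,\rho_0-\partial_t\Phi\,(\rho_0-\rho_\infty)\big]_{t=t_0}.\end{aligned}\tag{5}$$

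## Appendix B. A bound on the density ratio

Put $\Lambda=\log^2T+Ta(T)\log T$.

**Lemma 2.** *Suppose $\nabla f=\nabla\bar f$ outside a ball, with $\bar f$ smooth and convex. Let $\theta\in(0,\frac12)$. There is $C=C(f,a,t_0,\theta)$ with the following property. If a $C^1$ solution with initial condition localized in $B_R$ exists on $[t_0,T]$, and $T\ge\max(R,C)$, then*
$$\int_{B_{2T}}e^f(\rho_t+\rho_\infty)\le e^{C\Lambda}\qquad\text{for }\theta T\le t\le(1-\theta)T.$$

*Proof.* Normalize $\bar f(0)=0$, and note that $f-\bar f$ is bounded. Let $\Omega=B_{2T}$. Choose $N$ so that $|\bar f|+|\nabla\bar f|+|x|^2\le T^N$ on $\Omega$ for large $T$. Set
$$\beta=\frac{2N\log T}{\theta T},\qquad\kappa=\beta^2+a(\theta T/2)\,\beta,\qquad\psi=\bar f+\frac\kappa2|x|^2,\qquad h=e^\psi.$$
For large $T$, we have $T^{-2}\le\kappa\le1$ and $\kappa T^2\le C\Lambda$. Convexity gives $x\cdot\nabla\psi\ge\psi$, so
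$$Lh=\big(\Delta\psi+\kappa x\cdot\nabla\psi+\nabla\psi\cdot\nabla(\bar f-f)\big)h\ge\kappa h\log h-C.$$
Also, $\int_\Omega Lh\,\rho_\infty=\int_{\partial\Omega}\partial_nh\,\rho_\infty\le e^{C\Lambda}$.

Let $A(t)=\int_\Omega h\rho_t$. Jensen's inequality and $\rho_t(\Omega)\le1$ give $\int_\Omega h\log h\,\rho_t\ge A\log A$. By Lemma 1, $A'=\int_\Omega h\,\nabla\psi\cdot u\,\rho$. Hence, by convexity and Cauchy–Schwarz,
$$\int\nabla^2h(u,u)\rho\ge\int h(\nabla\psi\cdot u)^2\rho\ge(A')^2/A.$$
It follows from (4) that $y=\log A$ satisfies
$$\mathcal Dy\ge\kappa y-e^{C\Lambda-y}.$$
Thus there is $y_0\le C\Lambda$ such that $\mathcal Dy\ge\kappa(y-y_0)$ wherever $y\ge y_0$. Moreover, $y\le T^N$.

On $[\theta T/2,T]$, the function
$$\bar y=T^N\big(e^{-\beta(t-\theta T/2)}+e^{-\beta(T-t)}\big)$$
satisfies $\mathcal D\bar y\le\kappa\bar y$. The difference $y-y_0-\bar y$ is nonpositive at the endpoints and cannot have a positive interior maximum. So $y\le y_0+\bar y\le y_0+2$ on $[\theta T,(1-\theta)T]$. Finally, $e^f\le Ch$ and $\int_\Omega e^f\rho_\infty\le CT^d$. ∎

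## Appendix C. Proof of Theorem 1

Translate and normalize so that $f_i(0)=f_i'(0)=0$. Suppose the solution exists on $[t_0,T]$ with $T\ge\max(R,C)$. Let $\Theta=C_1T^{2-\nu}$ if $\nu<2$ and $\Theta=C_1\log T$ if $\nu=2$, where $C_1$ is large. The hypotheses imply
$$f_i''\ge\mu,\qquad\Lambda=o(T^2/\Theta).$$
We prove that
$$E_0\le e^{-cT^2/\Theta},\tag{6}$$
which gives the theorem upon solving for $T$.

**Step 1: Convex functions of one coordinate.** Fix $i$ and write $F=f_i$. Put $H_{-1}=1$ and define $H_k$, for $k\ge0$, by
$$H_k''-F'H_k'+\mu H_k=H_{k-1},\qquad H_k(0)=H_k'(0)=0.$$
We claim that, on $[-2T,2T]$,
$$H_0''\ge1,\qquad0\le H_0\le x^2e^F,\qquad0\le H_k''\le\frac{\Theta^k}{k!}H_0''.\tag{7}$$
By reflection, it suffices to treat $x\ge0$. The function $p_k=e^{-F}H_k''$ solves
$$p_k'=e^{-F}\Big[(F''-\mu)\int_0^xe^Fp_k+H_{k-1}'\Big],\tag{8}$$
with $p_0(0)=1$ and $p_k(0)=0$ for $k\ge1$. This Volterra equation has a nonnegative kernel, so it obeys the comparison principle. By induction, each $p_k$ is nonnegative and nondecreasing. In particular, $H_0''\ge1$. The inequality $(e^{-F}H_0')'=e^{-F}(1-\mu H_0)\le1$ gives $H_0\le x^2e^F$.

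Let $\vartheta(x)=\int_0^xH_0'/H_0''$. Since $p_0$ is nondecreasing and $F(y)\le(y/x)F(x)$ for $0\le y\le x$,
$$\vartheta'(x)\le\int_0^xe^{F(y)-F(x)}dy\le\frac{x}{\max(1,F(x))}.$$
Therefore $\vartheta\le\Theta$ on $[0,2T]$.

Suppose $H_{k-1}''\le H_0''\vartheta^{k-1}/(k-1)!$. As $\vartheta$ increases, $H_{k-1}'\le H_0'\vartheta^{k-1}/(k-1)!$. The function $\bar p=p_0\vartheta^k/k!$ satisfies
$$\bar p'=e^{-F}H_0'\Big[(F''-\mu)\frac{\vartheta^k}{k!}+\frac{\vartheta^{k-1}}{(k-1)!}\Big],\qquad\int_0^xe^F\bar p\le H_0'\frac{\vartheta^k}{k!}.$$
It is therefore a supersolution of (8), and $p_k\le\bar p$. This proves (7). Integrating also gives $0\le H_k\le\Theta^kH_0/k!$.

**Step 2: A window in time.** Let $s=66\Theta$ and $G(y)=e^{-\xi}$, where $\xi=|y-y_0|^2/(4s)$ and $y\in\mathbb R^n$.

- If $a=3/t$, take $n=4$ and $|y_0|=T/2$. Let $\chi_k(t)$ be the mean of $\Delta^kG$ over the sphere $|y|=t$.
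- If $a$ is constant, take $n=1$ and $y_0=T/2$. Let $\chi_k(t)=e^{-at/2}G^{(2k)}(t)$.

In both cases $(\mathcal D+\mu)\chi_k=\chi_{k+1}$. Also, $\chi_0>0$ everywhere and $\chi_0\ge e^{-C\Lambda}$ on $I=[T/2,T/2+1]$.

We have $\Delta^kG=s^{-k}P_k(\xi)G$, where $P_k$ is the monic Laguerre polynomial of degree $k$ with parameter $n/2-1$. For $k\ge1$, its zeros lie in $(0,4k+n)\subset(0,8k)$ [12, §6.31]. Since $(8k)^k\le22^kk!$, for $\xi\ge0$ this gives
$$P_k\ge-22^kk!,\qquad|P_k|,\ |P_k'|\le\xi^k+22^kk!.$$
Consequently,
$$\frac{\Theta^k}{k!}\chi_k\ge-3^{-k}\chi_0,\qquad\sum_{k\ge0}\frac{\Theta^k}{k!}\big(|\chi_k|+|\chi_k'|\big)\le Ce^{-c(t-T/2)^2/\Theta}.\tag{9}$$
The series converges geometrically, locally uniformly in $t$.

**Step 3: The kinetic energy is small.** Define
$$\Psi(t,x)=\sum_{k\ge0}\chi_k(t)H_k(x_i).$$
By (7), (9) and the recursion for $\chi_k$, the series converges in $C^2$ on $[t_0,T]\times B_{2T}$. It satisfies
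$$L\Psi-\mathcal D\Psi=\chi_0(t),\qquad\nabla^2\Psi(u,u)\ge\Big(1-\sum_{k\ge1}3^{-k}\Big)\chi_0H_0''u_i^2\ge\tfrac12\chi_0u_i^2.$$
Apply (5) to $\Phi=\zeta(t)\Psi$, where the cutoff $\zeta\ge0$ is supported in $(T/8,7T/8)$ and equals one on $[T/4,3T/4]$. There is no initial term. The term $\zeta\chi_0$ drops out because $\int(\rho-\rho_\infty)=0$. Hence
$$\tfrac12\iint w\zeta\chi_0u_i^2\rho\le\iint w\,(2\zeta'\partial_t\Psi+\Psi\mathcal D\zeta)(\rho-\rho_\infty).$$
On the support of $\zeta'$, (7) and (9) give $|\Psi|+|\partial_t\Psi|\le CT^2e^{f-cT^2/\Theta}$. Use Lemma 2 and $w(T)/w(t_0)\le e^{C\Lambda}$, and sum over $i$. The result is
$$\delta:=\int_IK\,dt\le e^{C\Lambda-cT^2/\Theta}\le1.\tag{10}$$

**Step 4: The total energy is small.** This step uses the second-derivative estimate for ${\sf W}_2^2$ from [2], in a pointwise form. Let $b(t)=\frac12{\sf W}_2^2(\rho_t,\rho_\infty)$. The two densities agree outside $B_{2T}$, so ${\sf W}_2\le4T$. Thus $b$ is continuous, and its oscillation on $I$ is at most $4T\sqrt\delta$.

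Let $Q''=\frac32K+4Ta\sqrt K$, with $Q=Q'=0$ at $T/2$. The oscillation $\omega$ of $b-Q$ on $I$ is at most $CT\sqrt\delta$. Let $\bar t$ be the midpoint of $I$ and let $M>4\omega$. Then $b-Q+M(t-\bar t)^2$ attains its minimum on $I$ at an interior point $t_1$.

Let $X_t$ follow the flow of $u$, and couple $Z\sim\rho_\infty$ optimally with $X_{t_1}$. Displacement convexity gives [1, (10.1.7) and Thm. 10.4.9]
$${\sf D}(\rho_{t_1}|\rho_\infty)\le{\sf E}\big[(X_{t_1}-Z)\cdot\nabla\sigma_{t_1}(X_{t_1})\big].$$
The function $\tilde b(t)=\frac12{\sf E}|X_t-Z|^2$ touches $b$ from above at $t_1$. By (1), at that time,
$$\tilde b''\le K+4Ta\sqrt K-{\sf D}(\rho_{t_1}|\rho_\infty)=Q''-E.$$
Minimality gives $\tilde b''-Q''+2M\ge0$, and hence $E(t_1)\le2M$. By (3), $E_0\le(w(T)/w(t_0))^2E(t_1)$. Letting $M\downarrow4\omega$ yields $E_0\le e^{C\Lambda}\sqrt\delta$. Together with (10), this proves (6). ∎

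## Appendix D. Proof of Theorem 2

Constants may now depend on $\eta$, $\phi$ and $R$.

### D.1 The lower bound

Fix an integer $s>d/2+2$. By the cone argument of Lemma 1, cutting off $\nabla f$ outside $B_{R+T}$ does not change (2) on $[t_0,T]$. The system is symmetric hyperbolic. It has a smooth solution $U=(\sigma,u)$ that continues as long as $\|U\|_{H^s}$ stays bounded [7, Ch. 2]. The flow of $u$ then gives a regular solution of (1).

The function $\tilde U=(\tilde\sigma,\tilde u)=e^{-f/2}U$ solves
$$\big(\partial_t+u\cdot\nabla+\tfrac12u\cdot\nabla f\big)\tilde U+\begin{pmatrix}\nabla\cdot\tilde u-\frac12\nabla f\cdot\tilde u\\ \nabla\tilde\sigma+\frac12\tilde\sigma\nabla f\end{pmatrix}+\begin{pmatrix}0\\a\tilde u\end{pmatrix}=0.$$
The middle operator is skew-symmetric in $L^2$. Its commutators with derivatives involve only the bounded derivatives of $f$. The standard product and commutator estimates give
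$$\frac d{dt}\|\tilde U\|_{H^s}\le C(1+T\|U\|_{H^s})\|\tilde U\|_{H^s},\qquad\|U\|_{H^s}\le CT^se^{M/2}\|\tilde U\|_{H^s},$$
where $M=\sup_{B_{R+T}}f$. As long as $T\|U\|_{H^s}\le1$, it follows that $T\|U\|_{H^s}\le\epsilon e^{M/2+CT}$. A continuity argument proves (i), which implies the first inequality of (ii).

### D.2 The upper bound

Fix $\theta\in(0,\frac12)$ and define $T$ by
$$e^{-\lambda_-T^2/4}=\epsilon^{1+\theta}.$$
Suppose that $T_\epsilon>(1+\theta)T$ along a sequence $\epsilon\to0$. We show that $\eta=\phi=0$. Since $\theta$ is arbitrary, this contradiction proves the upper bound.

Set $W=\frac14|\nabla f|^2-\frac12\Delta f-\mu$ and $P=-\Delta+W$, so that
$$(L+\mu)(e^{f/2}v)=-e^{f/2}Pv.$$
By (B), $W\ge c|x|^2-C$ and $|\nabla^jW|\le C(1+|x|)^{2-j}$ for $j\le2$. On $L^2(\mathbb R^d)$, the operator $P$ is self-adjoint with compact resolvent, and $P\ge-\mu$.

Let $k_z(t)=e^{-(z+a/2)t}$ for constant $a$. For $a=3/t$, let $k_z(t)=\mathrm K_1(zt)/t$, where $\mathrm K_1$ is the modified Bessel function. In both cases $(\mathcal D+\mu)k_z=z^2k_z$. For $T^{5/4}\le z\le2T^{3/2}$ and $t_0\le t\le T$,
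$$wk_z=e^{-zt+O(T)},\qquad|k_z'|\le Czk_z.$$
Define
$$q_z=-w(t_0)\,e^{f/2}\rho_\infty\,\big(k_z(t_0)L\phi+k_z'(t_0)\eta\big),\qquad\psi_z=(P+z^2)^{-1}q_z.$$
On the half-plane $\operatorname{Re}z>1+\sqrt\mu$, we have $\|q_z\|_2\le C|z|$. There we also have $|p+z^2|\ge|z|$ for all $p\ge-\mu$. Hence $\psi_z$ is a bounded analytic $L^2$-valued function on this half-plane. It does not depend on $\epsilon$.

**Step 1: A pairing identity.** Let $T^{5/4}\le z\le2T^{3/2}$, and suppose
$$(P+z^2)v=0\quad\text{and}\quad|v|\le e^{z|x|+CT^{7/4}}\quad\text{in }B_{2T}.$$
Interior elliptic estimates at scale $1/z$ give $|\nabla^jv(x)|\le Cz^j\sup_{|y-x|\le1/z}|v(y)|$ for $j\le2$ and $x\in B_{T+R}$.

Put $H=e^{f/2}v$. Let $\zeta\ge0$ be a cutoff that equals one on $[t_0,T-1]$ and vanishes near $T$. Choose $c_0\in(0,1)$ so that $f\le\lambda_-T^2/8$ on $B_{c_0T}$ for large $T$. We claim that
$$\iint_{|x|\ge c_0T}w\zeta k_z\nabla^2H(u,u)\rho=-\epsilon\langle q_z,v\rangle+O(\epsilon^{1+\theta/2}).\tag{11}$$
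Apply (5) to $\Phi=\zeta k_zH$. There are three contributions to estimate.

- The initial term is $-\epsilon\langle q_z,v\rangle+O(\epsilon^{2-o(1)})$.
- The function $\mathcal D\Phi-L\Phi=(2\zeta'k_z'+k_z\mathcal D\zeta)H$ is supported in $T-1\le t\le T$. By Lemma 2, applied on $[t_0,(1+\theta)T]$, its contribution is at most
$$e^{o(T^2)}\sup_{|x|\le T+R}e^{-f(x)/2+z(|x|-T)}\le e^{-\lambda_-T^2/4+o(T^2)}=\epsilon^{1+\theta-o(1)}.$$
Here we used that $zr-\lambda_-r^2/4$ increases on $[0,T+R]$.
- We have $K\le2E_0\le C\epsilon^2$, and $|x|-t\le R$ on the support of $u$. So the region $|x|<c_0T$ contributes at most $\epsilon^2e^{\lambda_-T^2/16+o(T^2)}=\epsilon^{2-(1+\theta)/4-o(1)}$.

This proves (11).

**Step 2: A convex test function.** Take $z=T^{5/4}$ and a unit vector $\omega$. Let $W_T(x)=W(x)\chi(x/T)$, where the cutoff $0\le\chi\le1$ equals one on $B_2$ and is supported in $B_3$. Then $W_T\ge-C$ and $|\nabla^jW_T|\le CT^{2-j}$ for $j\le2$. With $\mathbf b_s$ a standard Brownian motion, define for $x\in B_{2T}$
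$$A(x)=\int_0^\infty W_T(x+2zs\omega+\sqrt2\,\mathbf b_s)\,ds,\qquad\bar A(x)=\frac1{2z}\int_0^\infty W_T(x+r\omega)\,dr,$$
$$v_\omega(x)=e^{z\omega\cdot x+\bar A(0)}\,{\sf E}\,e^{-A(x)}.$$
Note that $|\bar A|\le CT^{7/4}$ and $|\nabla\bar A|\le CT^{3/4}$.

Let $S$ be the last time at which $|2zs\omega+\sqrt2\,\mathbf b_s|\le5T$. The integrand in $A$ vanishes after $S$, so $A\ge-CS$ and $|\nabla^2A|\le CS$. Let $\mathcal G$ be the event that $\sqrt2|\mathbf b_s|\le T^{-1/8}(T+zs)$ for all $s$. For $\alpha,\beta>0$, a scalar Brownian motion crosses the line $\alpha+\beta s$ with probability $e^{-2\alpha\beta}$. Therefore
$${\sf P}(\mathcal G^c)\le Ce^{-cT^2},\qquad{\sf P}(S>r)\le Ce^{-cz^2r}\quad(r\ge6T/z).$$
These bounds justify differentiating twice under the expectation, and the Feynman–Kac formula gives $(P+z^2)v_\omega=0$ in $B_{2T}$. With Cauchy–Schwarz, they also give
$${\sf E}\big[(1+S)e^{-A};\mathcal G^c\big]\le Ce^{-cT^2}.$$
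On $\mathcal G$, we have $S\le6T/z$ and $|A-\bar A|\le CT\cdot T^{7/8}\cdot T/z=CT^{13/8}$. Hence
$$\log v_\omega(x)=z\omega\cdot x+\bar A(0)-\bar A(x)+O(T^{13/8}),\tag{12}$$
$$\nabla^2\log v_\omega\ge-\frac{{\sf E}[e^{-A}\nabla^2A]}{{\sf E}\,e^{-A}}\ge-CT^{-1/4}I.$$
It follows that $H_\omega=e^{f/2}v_\omega$ satisfies $\nabla^2H_\omega\ge\frac m4H_\omega I$ for $c_0T\le|x|<2T$.

By (12), $v_\omega$ is admissible in Step 1 and $|\langle q_z,v_\omega\rangle|\le e^{CT^{13/8}}$. For $c_0T\le r<2T$,
$$\bar A(0)-\bar A(r\omega)=\frac1{2z}\int_0^rW(r'\omega)\,dr'\ge cT^{7/4}.$$
Thus $v_\omega(x)\ge e^{z|x|+cT^{7/4}}$ whenever $c_0T\le|x|<2T$ and $\big|x-|x|\omega\big|\le1$. For each such $x$, these directions $\omega$ have measure at least $cT^{1-d}$. Averaging (11) over $\omega$ gives
$$\iint_{|x|\ge c_0T}\zeta\,e^{f/2+z(|x|-t)}|u|^2\rho\le\epsilon\,e^{-cT^{7/4}}.\tag{13}$$
Since $|x|-t\le R$ on the support of $u$, (13) remains true, with a smaller $c$, for all $z\in[T^{3/2},2T^{3/2}]$. Steps 3 and 4 use this range of $z$.

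**Step 3: $\psi_z$ is small far away.** Let $g$ have unit $L^2$ norm and be supported in the shell $\mathcal S=\{3T\le|x|\le3T+3\}$. Put $v=e^{3Tz}(P+z^2)^{-1}g$. Since $W\ge-C$, the kernel of $(P+z^2)^{-1}$ is dominated by that of $(-\Delta+z^2-C)^{-1}$. Hence $|v|\le T^Ce^{z|x|}$ on $B_{2T}$, and $|\nabla^2H|\le T^Ce^{f/2+z|x|}$ on $B_{T+R}$.

We have $\langle q_z,v\rangle=e^{3Tz}\langle\psi_z,g\rangle$. So (11) and (13) give
$$\|\psi_z\|_{L^2(\mathcal S)}\le e^{-3Tz-cT^{7/4}}.\tag{14}$$

**Step 4: $\psi_z$ is small on a fixed annulus.** We use a radial Carleman estimate. Let $r=|x|$, $\tau=T^{13/8}$, $z_1=z+C_2T^2/z$ and $\varphi=z_1r+\tau\log r$. If $C_2$ is large, then
$$\|r^{-1}e^\varphi\psi\|_2\le\|re^\varphi(P+z^2)\psi\|_2\qquad\text{for }\psi\in C_c^\infty(\{1<r<4T\}).\tag{15}$$
To prove this, set $U=e^\varphi r^{(d-2)/2}\psi$, and let dots denote derivatives in $\log r$. With $\Delta_{\mathbb S}$ the spherical Laplacian,
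$$\Gamma:=-e^\varphi r^{(d+2)/2}(P+z^2)\psi=\ddot U-2\dot\varphi\dot U+\Delta_{\mathbb S}U+\mathcal QU,$$
where $\mathcal Q=\dot\varphi^2-\ddot\varphi-\frac14(d-2)^2-r^2(z^2+W)$. We have $\dot\varphi\ge1$. Since $|r\partial_r(r^2W)|\le CT^2r^2$, we also have
$$\dot{\mathcal Q}=2(z_1^2-z^2)r^2+(2\tau-1)z_1r-r\partial_r(r^2W)\ge1.$$
Integration in $\log r$ and over the sphere gives
$$\int\big(4\dot\varphi\dot U^2+\dot{\mathcal Q}U^2\big)=-2\int\Gamma\dot U\le\int\big(\Gamma^2+\dot U^2\big).$$
Thus $\int U^2\le\int\Gamma^2$, which is (15).

Apply (15) to $\psi_z$ times a radial cutoff that equals one on $[R+2,3T+1]$ and is supported in $[R+1,3T+2]$. Outside $B_R$, $(P+z^2)\psi_z=0$, so only the two transition layers contribute. On these layers, Caccioppoli's inequality bounds the $L^2$ norm of $\nabla\psi_z$ by $C\|\psi_z\|_2$ and $C\|\psi_z\|_{L^2(\mathcal S)}$, respectively.

Let $\mathcal A=\{R+3<r<R+4\}$. We have $\varphi(R+3)-\varphi(R+2)\ge c\tau$ and $\varphi(3T+2)=3Tz+O(T^{13/8}\log T)$. With (14), this gives
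$$\|\psi_z\|_{L^2(\mathcal A)}\le T^C\Big(e^{-c\tau}+e^{\varphi(3T+2)}\|\psi_z\|_{L^2(\mathcal S)}\Big)\le e^{-cT^{13/8}}.\tag{16}$$

**Step 5: The profile vanishes.** Write $Z=T^{3/2}$. By (16), the bounded analytic function $z\mapsto\psi_z|_{\mathcal A}$ has norm at most $e^{-cZ^{13/12}}$ on $[Z,2Z]$, along a sequence $Z\to\infty$. Seen from a fixed point of the half-plane, the slit $[Z,2Z]$ has harmonic measure at least $c/Z$, by scaling and Hopf's lemma. At that point, the two-constants theorem gives
$$\log\|\psi_z\|_{L^2(\mathcal A)}\le C-cZ^{1/12}\longrightarrow-\infty.$$
So $\psi_z=0$ on $\mathcal A$. By analytic continuation, this holds for all $z$ in the open first quadrant.

Let $p>0$ be an eigenvalue of $P$, with spectral projection $\Pi_p$. As $z\to i\sqrt p$, we have $(p+z^2)\psi_z\to\Pi_pq_{i\sqrt p}$. This limit solves $(P-p)v=0$ and vanishes on $\mathcal A$. By elliptic unique continuation, it vanishes everywhere.

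The real and imaginary parts of $k_{i\sqrt p}$ are independent solutions of a real second-order ODE. Their Wronskian is nonzero, so $k_{i\sqrt p}(t_0)$ and $k_{i\sqrt p}'(t_0)$ are linearly independent over $\mathbb R$. Consequently,
$$\Pi_p(e^{-f/2}\eta)=\Pi_p(e^{-f/2}L\phi)=0\qquad\text{for every }p>0.$$
Both $e^{-f/2}\eta$ and $e^{-f/2}L\phi$ are therefore finite sums of eigenfunctions with distinct eigenvalues. Each summand is obtained from the sum by applying a polynomial in $P$. It thus has compact support, and it vanishes by unique continuation.

Hence $\eta=0$ and $L\phi=0$. Finally, $\int|\nabla\phi|^2\rho_\infty=-\int\phi\,L\phi\,\rho_\infty=0$ gives $\phi=0$, which is the required contradiction. ∎
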